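\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref,cleveref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{Two Gaussians Suffice: The Best Achievable Spectral Gap\\ of Reinforcement Learning Metropolis--Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning Metropolis--Hastings pairs a simple proposal with a flexible policy, which sets the parameters of the proposal as a function of the current state.
We ask how far the policy can compensate for the simplicity of the proposal.
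An exact answer is given for mixtures of $k$ Gaussian or Laplace components, with locations and scales set by the policy.
In every dimension $d\ge2$, the worst-case value of the best achievable spectral gap is $1-1/\sqrt{k}$.
In particular, two Gaussians with diagonal covariance achieve a gap above $0.29$ for \emph{every} continuous target density, whatever its tails or number of modes, while a single log-concave component fails on three separated modes.
For the original single-component sampler, the exact exponential rate of this failure is also determined.
\end{abstract}

\section{Introduction}

An adaptive Markov chain Monte Carlo (MCMC) method searches a set of candidate transition kernels, and what it learns can be no better than the best candidate.
In \emph{Reinforcement Learning Metropolis--Hastings} (RLMH), due to \citet{wang2024}, the candidates are indexed by a \emph{policy} $\phi$, which maps the current state to the parameters of a proposal.
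Those parameters form the action of a reinforcement learning agent and are kept few in number, whereas $\phi$ may be an arbitrarily large neural network.
With a Laplace proposal whose mean is set by $\phi$, that work learned to jump between the two modes of a Gaussian mixture.

This design raises a question that precedes any question about training: \emph{if the action has a fixed size and the policy is unrestricted, how fast can the chain be made to mix?}
A proposal with a few unimodal components cannot resemble a complicated target.
One might therefore expect the best achievable spectral gap to vanish as the dimension or the number of modes grows.

We show that this happens for one component and not for two.
The policies we consider are defined in \Cref{sec: methods}.
\Cref{sec: theory} contains the main result: with $k$ components and $d\ge2$, a spectral gap arbitrarily close to $1-1/\sqrt k$ is achievable for every continuous target on $\R^d$, and this constant cannot be improved.
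\Cref{sec: laplace} returns to the sampler of \citet{wang2024}, and shows that no policy extends its success on two modes to three.

\subsection{Related Work}

The closest results either limit what a Metropolis--Hastings chain can do, or construct proposals that are rich enough to mix quickly.

\subsubsection{Limits of Metropolis--Hastings}

For well-conditioned log-concave targets, the cost of the random walk sampler grows like $d$ \citep{andrieu2024} and that of the Langevin sampler, from a warm start and up to logarithms, like $\sqrt d$ \citep{wu2022}.
These results optimise over a step size.
\citet{brown2022} bound the acceptance probability of a Gaussian proposal uniformly over its mean function, which restricts the proposal scale, and \citet{pozza2024} bound the gain from drawing several candidates per iteration.
\citet{wang2025} observe that the proposal $\mathcal N(-x,\epsilon)$ makes large jumps but loses ergodicity as $\epsilon\to0$.
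Our upper bounds on the gap allow all locations, shapes and weights in the proposal to depend arbitrarily on the state.
They are counterparts of the Alon--Boppana bound for regular graphs \citep{nilli1991}, with a different constant.

\subsubsection{Expressive Proposals}

Samplers for multimodal targets commonly use one component for each mode \citep{pompe2020,egea2026}.
Other guarantees deteriorate with the geometry of the target, as for small-world proposals \citep{guan2007} and diffusion paths \citep{chen2026}.
\citet{spanbauer2020} prove that involutive neural networks can approximate general transition kernels, but there the law of the proposal is itself unrestricted.
Optimisation of a spectral gap has been studied over the edge weights of a graph \citep{boyd2004} and over the metric of a Langevin diffusion, where \citet{cui2024} obtain a target-independent optimum in continuous time.
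We know of no earlier target-independent guarantee for Metropolis--Hastings with a bounded number of unimodal components.

Our construction borrows three ideas.
It exchanges a vertex with an edge label and re-randomises labels locally, as in the zig-zag product of \citet{reingold2002}.
It implements the exchange as an involution, as in \citet{tierney1998}.
Finally, it stores random information in the digits of a continuous variable, in the spirit of \citet{murray2012}.

\section{Methods}
\label{sec: methods}

Throughout, $p$ is a probability density on $\R^d$, and we use the same symbol for a density and its measure.

\subsection{$\phi$-Metropolis--Hastings with $k$ Components}

Fix a probability density $g$ on $\R^d$ and an integer $k\ge1$.
A \emph{policy} is a measurable map $\phi(x)=(m_j(x),A_j(x))_{j=1}^k$, where $m_j(x)\in\R^d$ and $A_j(x)$ is an invertible $d\times d$ matrix.
From $x$, we pick $j$ uniformly, draw $\xi\sim g$, and propose $m_j(x)+A_j(x)\xi$.
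The proposal density is
\begin{equation}
q(y|x)=\frac1k\sum_{j=1}^k\frac{g\big(A_j(x)^{-1}(y-m_j(x))\big)}{|\det A_j(x)|}, \label{eq: proposal}
\end{equation}
and $P_\phi$ denotes the resulting Metropolis--Hastings kernel.
This is an instance of the $\phi$-MH framework of \citet{wang2024}.
The sampler analysed there has $k=1$, $g(z)\propto\exp(-\|z\|_1)$ and $A_1\equiv\Sigma^{1/2}$, for a fixed positive definite matrix $\Sigma$.

At stationarity, the accepted moves of a Metropolis--Hastings kernel $P$ have density
\[
\Gamma(x,y):=\min\{p(x)q(y|x),\;p(y)q(x|y)\}.
\]
This \emph{flow} is symmetric, and its marginals are at most $p$.
The \emph{spectral gap} is
\[
\Gap(P):=\inf_f\frac{\mathcal E(f)}{\Var_p(f)},\qquad \mathcal E(f):=\frac12\iint(f(x)-f(y))^2\,\Gamma(x,y)\dd x\dd y,
\]
where $f$ ranges over non-constant elements of $L^2(p)$.
Writing $\|P\|_0$ for the operator norm of $P$ on mean-zero functions in $L^2(p)$, we have $1-\|P\|_0\le\Gap(P)\le2$.

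\subsection{What a Policy Can Do}

Two idealised examples explain the results.
Imagine that the target consists of many separated modes, so that each component of the proposal can aim at only one of them.

\begin{example}[One component]
\label{ex: one}
Describe a state by the mode $a$ that it occupies and the mode $b$ at which it aims.
A move to $b$ can be accepted only if the new state aims back at $a$.
The unordered pair $\{a,b\}$ is therefore conserved, and the chain visits at most two modes.
\end{example}

\begin{example}[$k$ components]
\label{ex: star}
Let the state be $(a;b_1,\dots,b_k)$, with entries drawn independently from a common distribution.
The $j$th move exchanges $a$ with the label $b_j$ and redraws the other labels; $j$ is chosen uniformly.
For a mean-zero function $f$, the transition operator sends $f(a)$ to $\frac1k\sum_jf(b_j)$ and $f(b_j)$ to $\frac1kf(a)$.
Hence $f(a)\pm k^{-1/2}\sum_jf(b_j)$ is an eigenfunction with eigenvalue $\pm k^{-1/2}$, however many modes there are.
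\end{example}

The chain $P_\phi$ has no auxiliary variables, so the labels of \Cref{ex: star} have to be read from $x$.
We cut $\R^d$ into small cells on which $p$ is almost constant, let $a$ be the cell containing $x$, and read $b_j$ from the fine digits of $x$ in a direction that depends on $j$.
The $j$th component is made thin in that direction, so that it preserves the label needed for the reverse move.
It is made comparatively wide in the other directions, so that it redraws the other labels.
The proof has to handle cell boundaries, the fact that $g$ is not uniform on a cell, and the case $k>d$, in which the directions cannot be orthogonal.

\section{Theoretical Assessment}
\label{sec: theory}

Our first result says that the rate in \Cref{ex: star} is available for every target.

\begin{theorem}[A fast policy exists for every target]
\label{thm: exists}
Let $d\ge2$ and $k\ge1$, let $p$ be continuous, and let $g$ be continuous almost everywhere.
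For every $\epsilon>0$ there is a policy $\phi$ such that
\[
\|P_\phi\|_0\le\frac1{\sqrt k}+\epsilon,
\]
and such that, from $p$-almost every state, the proposal is accepted with probability at least $1-\epsilon$.
If $k\le d$, the matrices $A_j(x)$ can be taken diagonal with positive diagonal entries.
\end{theorem}

\Cref{app: exists} gives the proof.
No tail or moment condition is placed on $p$.
For $k=2$ the policy outputs $4d$ numbers.
The asymptotic variance of an ergodic average is at most $(1+\|P_\phi\|_0)/(1-\|P_\phi\|_0)$ times its value under independent sampling, and for $k=2$ this bound approaches $3+2\sqrt2<6$.
Six iterations are thus worth more than one independent sample, for all square-integrable test functions at once.

The constant cannot be improved, even with much more freedom in the proposal.
Fix distinct points $z_1,\dots,z_K\in\R^d$ and consider the targets
\begin{equation}
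p_L:=\frac1K\sum_{i=1}^K\mathcal N(Lz_i,I),\qquad L>0. \label{eq: mixture}
\end{equation}
These belong to the class $\mathcal P_0(\R^d)$ for which \citet{wang2024} establish ergodicity.
Let $\gamma_k(p)$ be the supremum of $\Gap(P)$ over all Metropolis--Hastings kernels for $p$ whose proposal, from each state, is a mixture with arbitrary weights of at most $k$ log-concave densities.

\begin{theorem}[No policy does better]
\label{thm: limit}
For all $d,k,K\ge1$,
\[
\limsup_{L\to\infty}\gamma_k(p_L)\le1-\frac1{\sqrt k}+12\sqrt{\frac kK}.
\]
Moreover, $\gamma_1(p_L)\to0$ as $L\to\infty$ whenever $K\ge3$.
\end{theorem}

This is proved in \Cref{app: limit}, using the eigenfunctions of \Cref{ex: star} as test functions.
A log-concave density is continuous almost everywhere, so letting $K\to\infty$ and applying \Cref{thm: exists} gives the main result.

\begin{corollary}[The value of $k$ components]
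\label{cor: minimax}
Let $d\ge2$ and $k\ge1$, and let $g$ be log-concave, for example Gaussian or Laplace.
Then
\[
\inf_p\,\sup_\phi\,\Gap(P_\phi)=1-\frac1{\sqrt k},
\]
where the infimum is over continuous densities on $\R^d$.
\end{corollary}

\begin{remark}[Comparison with expander graphs]
A natural way to use $k$ components is to give each mode a fixed list of $k$ neighbours.
Random walk on a $k$-regular graph with $K$ vertices has gap at most $1-2\sqrt{k-1}/k+o(1)$ as $K\to\infty$ \citep{nilli1991}.
For $k\ge2$ this limit is smaller than $1-1/\sqrt k$, and for $k=2$ it is zero.
A policy does better because its list can depend on the position within a mode.
\end{remark}

The policy in \Cref{thm: exists} has countably many smooth pieces.
For any prescribed accuracy and warm start, it can be replaced by a finite neural network, as we verify in \Cref{app: network}.

\begin{corollary}[Neural network policies]
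\label{cor: network}
In the setting of \Cref{thm: exists}, let $2\le k\le d$, $C\ge1$ and $\epsilon>0$.
There is a policy $\phi$ with diagonal $A_j$, whose locations and log-scales are the outputs of a ReLU network with one hidden layer, such that
\[
\|\nu P_\phi^n-p\|_{\mathrm{TV}}\le\sqrt C\,(k^{-1/2}+\epsilon)^n+\epsilon
\]
for all $n\ge0$ and all initial distributions $\nu\le Cp$.
\end{corollary}

\section{Assessment of the Gradient-Free Sampler}
\label{sec: laplace}

The sampler implemented by \citet{wang2024} has proposal
\begin{equation}
q(y|x)\propto\exp(-\|y-\phi(x)\|_{1,\Sigma}),\qquad\|z\|_{1,\Sigma}:=\|\Sigma^{-1/2}z\|_1. \label{eq: laplace}
\end{equation}
It has one component and a state-independent scale.
Each of these features, on its own, rules out a target-independent gap.

\paragraph{One component}
For the targets \eqref{eq: mixture}, the best achievable gap can be found to exponential order.
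If $K\ge3$, let $\Delta$ be the largest number such that $z_1,\dots,z_K$ can be split into three non-empty groups at mutual $\|\cdot\|_{1,\Sigma}$-distance at least $\Delta$.
If $K\le2$, let $\Delta=0$.

\begin{theorem}[The cost of a third mode]
\label{thm: three}
Fix $\Sigma$, and let $P_\phi$ have target $p_L$ and proposal \eqref{eq: laplace}.
With the supremum taken over all measurable $\phi:\R^d\to\R^d$, there is a constant $c>0$ such that, as $L\to\infty$,
\[
c\,e^{-L\Delta/2}\le\sup_\phi\Gap(P_\phi)\le e^{-L\Delta/2+o(L)}.
\]
\end{theorem}

See \Cref{app: three} for the proof.
Two modes can be handled at any separation, in agreement with Figure 1 of \citet{wang2024}.
With three modes, every fixed policy is exponentially slow, regardless of the network, reward or training algorithm that produced it.

\paragraph{A state-independent scale}
Adding components does not help in the worst case if only their locations are learned.
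The following is proved in \Cref{app: scale}.

\begin{proposition}[The scales must vary]
\label{prop: scale}
Let $g$ be bounded, let $k\ge1$, and consider the target $\frac12\mathcal N(0,I)+\frac12\mathcal N(0,s^2I)$.
The supremum of $\Gap(P_\phi)$, over all policies for which $|\det A_j(x)|$ does not depend on $(j,x)$, tends to zero as $s\to0$.
\end{proposition}

\section{Discussion}

A flexible policy can compensate for a simple proposal, provided the proposal has a second component and the policy controls the scales.
Without either ingredient, the best achievable gap is zero in the worst case.
With both, it is at least $1-1/\sqrt2$, and \Cref{cor: minimax} gives the exact return on each further component.
This suggests two diagonal components as a natural action for RLMH.

These results concern what a policy can represent.
The policy of \Cref{thm: exists} is built from the probabilities of small cells, the network in \Cref{cor: network} may be very large, and we do not claim that either can be learned efficiently.
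Nor have we studied ergodicity during adaptation with the larger action, or carried out experiments.
Finally, \Cref{thm: limit} holds for $d=1$ but our construction needs two directions, so we do not know the optimal constant on the line when $k\ge2$.

\appendix
\section*{Appendices}

\section{Proofs}

The results are proved in the order in which they were stated.
Euclidean length is written $|\cdot|$ and Lebesgue measure $\vol(\cdot)$.

\subsection{Proof of \Cref{thm: exists}}
\label{app: exists}

There are four steps.
\Cref{lem: local} builds an almost reversible move inside the unit cube.
\Cref{lem: component} uses it to build one component of the proposal.
\Cref{lem: crossing} arranges $k$ components so that each erases the labels of the others, and \Cref{lem: operator} turns this into a spectral bound.
Partitions are understood up to null sets.

Fix $\epsilon\in(0,1)$.
Let $\omega(t):=t(1-t)$ and $D(u):=\mathrm{diag}(\omega(u_1),\dots,\omega(u_d))$.
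For $u\in(0,1)^d$ and $\delta\in(0,1)$, let $G_\delta(u,\cdot)$ be the density of $\mathbf1-u+\delta D(u)\xi$, where $\xi\sim g$:
\[
G_\delta(u,v)=\frac{g\big(\delta^{-1}D(u)^{-1}(u+v-\mathbf1)\big)}{\det(\delta D(u))}.
\]
The reflection $u\mapsto\mathbf1-u$ spares us from assuming that $g$ is symmetric.

\begin{lemma}[A local move]
\label{lem: local}
There exist $\delta>0$, a countable partition $\mathcal W$ of $(0,1)$ into intervals whose endpoints accumulate only at $0$ and $1$, and a symmetric function $\kappa$ on $(0,1)^d\times(0,1)^d$, such that
\[
0\le\kappa\le G_\delta,\qquad 1-\epsilon\le\int\kappa(u,v)\dd v\le1\quad\text{for all }u,
\]
and $\kappa(u,v)$ depends only on the boxes of $\mathcal W^d$ that contain $u$ and $v$.
\end{lemma}

\begin{proof}
Given $\delta$, cut $(0,1)$ into half-open intervals at the points where $\log(t/(1-t))$ is an integer multiple of $\delta^2/2$.
Each interval $I$ then has length at most $\delta^2\inf_I\omega$.
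Let $\kappa(u,v)$ be the infimum of $\min\{G_\delta(u',v'),G_\delta(v',u')\}$ over $u'$ in the box of $u$ and $v'$ in the box of $v$.
Only the lower bound on the integral needs proof.

Let $z$ be a continuity point of $g$, and put $v=\mathbf1-u+\delta D(u)z$, which lies in $(0,1)^d$ once $\delta|z|<1$.
The function $\omega$ is $1$-Lipschitz on $[0,1]$ and satisfies $\omega(1-t)=\omega(t)$.
Hence, for $u'$ and $v'$ as above,
\[
\frac{\omega(u_i')}{\omega(u_i)}=1+O(\delta),\qquad\frac{\omega(v_i')}{\omega(u_i)}=1+O(\delta),\qquad\frac{u_i'+v_i'-1}{\delta\,\omega(u_i)}=z_i+O(\delta),
\]
with constants depending only on $z$.
Thus $\det(\delta D(u))\,\kappa(u,v)\to g(z)$ as $\delta\to0$, uniformly in $u$.
Change variables from $v$ to $z$, and apply Fatou's lemma along arbitrary sequences $\delta_n\to0$ and $u^{(n)}\in(0,1)^d$.
This gives $\liminf_{\delta\to0}\inf_u\int\kappa(u,v)\dd v\ge1$.
\end{proof}

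Fix these $\delta$, $\mathcal W$ and $\kappa$, and an integer $N\ge1/\epsilon$.
The first \emph{digit} of $t\in(0,1)$ is the interval of $\mathcal W$ that contains $t$.
The later digits are the digits of the relative position of $t$ within that interval.
Under Lebesgue measure the digits are independent and identically distributed.
Let $Z\subset[0,1]$ be the complement of the maximal open intervals on which the first $N$ digits are constant.
The set $Z$ is countable and compact, and contains $0$ and $1$.

By continuity, $\{p>0\}$ can be partitioned into countably many axis-parallel cubes, on each of which $\sup p\le e^\epsilon\inf p$.
Let $\tilde p$ be obtained by averaging $p$ over each cube, so that
\begin{equation}
e^{-\epsilon}\tilde p\le p\le e^\epsilon\tilde p\quad\text{almost everywhere.} \label{eq: flat}
\end{equation}
In the rest of this subsection, expectations, inner products and norms refer to $\tilde p$ unless marked otherwise.

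A \emph{column system} consists of an orthonormal frame and a countable partition of $\{\tilde p>0\}$ into boxes aligned with that frame, each contained in one of the cubes.
The boxes are called \emph{columns}.
One axis of the frame is designated \emph{transverse} and the other $d-1$ \emph{longitudinal}.
Within each column, coordinates are rescaled to $(0,1)$.
Let $\mathcal M$ be the $\sigma$-algebra generated by the column and the first $N$ digits of each longitudinal coordinate.
Let $\mathcal F$ be generated by $\mathcal M$ and the transverse coordinate.
The corresponding conditional expectations are denoted $M$ and $F$.

\begin{lemma}[One component]
\label{lem: component}
Given a column system, there exist measurable $m(\cdot)$, $A(\cdot)$ and $t(\cdot,\cdot)\ge0$ with the following properties.
\begin{enumerate}
\item For $\tilde p$-almost every $x$, the function $t(x,\cdot)$ is bounded above by the density of $m(x)+A(x)\xi$ and has integral at least $1-\epsilon$.
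\item The function $\tilde p(x)t(x,y)$ is symmetric, so that $Tf(x):=\int t(x,y)f(y)\dd y$ defines a self-adjoint contraction.
\item $T=FTF$.
\item $|\langle f,Tf\rangle|\le\epsilon\|f\|^2$ for every $\mathcal M$-measurable $f$ with mean zero.
\end{enumerate}
If the frame is the standard one, then $A(x)$ is diagonal with positive diagonal entries.
\end{lemma}

\begin{proof}
An \emph{address} is a triple $a=(c,i,w)$.
Here $c$ is a column, $i\in\{0,\dots,N-1\}$ is a \emph{depth}, and $w\subseteq(0,1)^{d-1}$ is a box specified by the first $i$ digits of each longitudinal coordinate.
The weights $\mu(a):=\tilde p(c)\vol(w)/N$ form a probability distribution on the countable set of addresses.

Partition $(0,1)$ into intervals $I_{i,b}$ of length $\mu(b)/N$, indexed by depths $i$ and addresses $b$.
For $a=(c,i,w)$, let $B_{a,b}$ be the set of points of $c$ with transverse coordinate in $I_{i,b}$ and longitudinal coordinates in $w$.
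These boxes partition $\{\tilde p>0\}$, and
\[
\tilde p(B_{a,b})=\mu(a)\mu(b)=\tilde p(B_{b,a}).
\]
Let $\iota_{a,b}$ be the affine map from $(0,1)^d$ onto $B_{a,b}$ that takes each standard axis to the corresponding axis of the frame, preserving direction.
We identify $x=\iota_{a,b}(u)$ with $(a,b,u)$.
Under $\tilde p$ these three variables are independent, with laws $\mu$, $\mu$ and Lebesgue measure.

\smallskip\noindent\textit{Properties 1 and 2:}
For $x=(a,b,u)$, define $m(x)$ and $A(x)$ by
\[
m(x)+A(x)\xi=\iota_{b,a}\big(\mathbf1-u+\delta D(u)\xi\big),
\]
and take $m(x)=x$ and $A(x)=I$ on the remaining $\tilde p$-null set.
Put $t(x,y):=\kappa(u,v)/\vol(B_{b,a})$ if $y=(b,a,v)$, and $t(x,y):=0$ otherwise.
Property 1 follows from \Cref{lem: local}.
Property 2 holds because, for such $x$ and $y$,
\[
\tilde p(x)t(x,y)=\frac{\mu(a)\mu(b)\kappa(u,v)}{\vol(B_{a,b})\vol(B_{b,a})}.
\]

\smallskip\noindent\textit{Property 3:}
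The function $Tf(a,b,u)=\int\kappa(u,v)f(b,a,v)\dd v$ depends on $u$ only through its first digits.
It is therefore determined by the column, the transverse coordinate, and the first $i+1\le N$ longitudinal digits.
So $T=FT$, and taking adjoints gives $T=FTF$.

\smallskip\noindent\textit{Property 4:}
Let $W_n$ be the vector of $n$th digits of the longitudinal coordinates.
Then $f$ is a function of $(c,W_1,\dots,W_N)$.
Written in terms of $(a,b,u)$, it does not depend on $b$, so
\[
\langle f,Tf\rangle=\iint\bar f(u)\kappa(u,v)\bar f(v)\dd u\dd v,\qquad\bar f:=\mathbb E[f\mid u].
\]
Since $\kappa$ is constant on boxes, we may replace $\bar f$ by $\hat f:=\mathbb E[f\mid\text{first digits of }u]$.
Hence $|\langle f,Tf\rangle|\le\|\hat f\|^2$.

The first longitudinal digits of $u$ are $W_{i+1}$.
The depth $i$ is uniform, the transverse entry of $u$ is independent of $i$, and together they are independent of $(c,W_1,\dots,W_N)$.
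Therefore, on the event $W_{i+1}=\zeta$, we have $\hat f=\frac1N\sum_{n=1}^N\mathbb E[f\mid W_n=\zeta]$.
The $W_n$ are independent and identically distributed, and $f$ has mean zero.
The inequalities of Jensen and Bessel now give
\[
\|\hat f\|^2\le\frac1N\sum_{n=1}^N\big\|\mathbb E[f\mid W_n]\big\|^2\le\frac{\|f\|^2}N. \qedhere
\]
\end{proof}

\begin{lemma}[Crossing column systems]
\label{lem: crossing}
There exist $k$ column systems whose conditional expectations satisfy $\|(F_j-M_j)F_l\|\le\epsilon$ for all $j\ne l$.
If $k\le d$, they can all use the standard frame.
\end{lemma}

\begin{proof}
\textit{The case $k\le d$:}
In system $j$, let the $j$th axis be transverse, and cut each cube into columns according to the first $N$ digits of its rescaled $j$th coordinate.
All the $\mathcal M_j$ then equal one $\sigma$-algebra, whose atoms are axis-parallel boxes, and $\mathcal F_j$ is obtained by adjoining $x_j$.
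The coordinates are independent on each atom, so $F_jF_l=M_j=M_jF_l$.

\smallskip\noindent\textit{Construction for general $k$:}
Write each cube as $U\times H$, where $U$ is an open square in the first two coordinates.
Choose unit vectors $e_1,\dots,e_k\in\R^2$, no two of which are parallel or perpendicular.
Let $\mathcal S_j$ be a Whitney decomposition of $U$ aligned with $e_j$.
This is a covering of $U$ by closed squares $S\subset U$, with disjoint interiors and sides parallel to $e_j$ and $e_j^\perp$, such that each compact subset of $U$ meets finitely many of them.

In system $j$ the transverse axis is $e_j^\perp$, and the longitudinal axes are $e_j$ and those of $H$.
The columns will be obtained from the sets $S\times H$ by slicing $S$ into strips parallel to $e_j$.
The slicing affects $M_j$ but not $F_j$.
All the operators act separately on each cube, and act on the factor $H$ by one and the same projection.
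It is therefore enough to work in $L^2(U)$.

Let $Z_j$ be the set of points of the squares $S\in\mathcal S_j$ whose rescaled $e_j$-coordinate belongs to $Z$.
This is a countable union of segments perpendicular to $e_j$, and it is relatively closed in $U$.
It cuts almost every line parallel to $e_j$ into segments, which we call \emph{$j$-segments}, and $F_j$ averages over these.
The length $\ell_j(x)$ of the $j$-segment through $x$ is at least $\mathrm{dist}(x,Z_j)$.

Fix $j$ and $S\in\mathcal S_j$.
For $l\ne j$, the set $S\cap Z_j\cap Z_l$ is compact and countable, and so is its projection onto $e_j^\perp$.
We can therefore partition $S$ into countably many closed strips $\Lambda$, parallel to $e_j$ and of full length, each of which avoids $Z_j\cap Z_l$ for all $l\ne j$.

\smallskip\noindent\textit{The operator $F_j1_\Lambda F_l$ is compact:}
By compactness of $\Lambda$, there is $r>0$ such that every point of $\Lambda$ is at distance at least $r$ from $Z_j$ or from $Z_l$.
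Thus $\max\{\ell_j,\ell_l\}\ge r$ on $\Lambda$.
For $s<r$, split $\Lambda$ into $\Lambda_j:=\Lambda\cap\{\ell_j<s\}$, $\Lambda_l:=\Lambda\cap\{\ell_l<s\}$, and the remainder $\Lambda_0$.

The projection of $\Lambda_j$ onto $e_j$ has length tending to zero as $s\to0$.
Since $e_j\cdot e_l\ne0$, the intersection of $\Lambda_j$ with a line parallel to $e_l$ also has length tending to zero, uniformly in the line.
Every $l$-segment that meets $\Lambda_j$ has length at least $r$.
Hence the function $F_l(1_{\Lambda_j})$ tends to zero uniformly.
From the identity
\[
\|1_{\Lambda_j}F_lf\|^2=\big\langle F_l(1_{\Lambda_j}),(F_lf)^2\big\rangle,
\]
the operator $1_{\Lambda_j}F_l$ tends to zero in norm.
Since $\Lambda$ meets finitely many squares of $\mathcal S_l$, the same argument applies to $1_{\Lambda_l}F_j$, and so to its adjoint $F_j1_{\Lambda_l}$.

It follows that $F_j1_\Lambda F_l$ is the norm limit of $F_j1_{\Lambda_0}F_l$ as $s\to0$.
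The latter operator averages along two segments, each of length at least $s$, in the directions $e_j$ and $e_l$.
It has an integral kernel on $U\times U$ bounded by $s^{-2}|\det(e_j,e_l)|^{-1}$, so it is Hilbert--Schmidt.
This proves compactness.

\smallskip\noindent\textit{Choosing the columns:}
Slice $\Lambda$ into $2^n$ equal strips parallel to $e_j$, and let $M^{(n)}$ be the resulting operator $M_j$ on $L^2(\Lambda)$.
By martingale convergence, $M^{(n)}\to F_j$ strongly on $L^2(\Lambda)$.
Together with compactness, this gives
\[
\|(F_j-M^{(n)})1_\Lambda F_l\|=\|(F_j-M^{(n)})F_j1_\Lambda F_l\|\to0.
\]
Enumerate the strips $\Lambda$ of all the squares in $\mathcal S_j$.
For the $\tau$th strip, choose $n$ so that this norm is at most $2^{-\tau}\epsilon$ for all $l\ne j$.
Summing over the strips completes the proof.
\end{proof}

\begin{lemma}[Spectral bound]
\label{lem: operator}
Let $T_1,\dots,T_k$ be obtained by applying \Cref{lem: component} to the systems of \Cref{lem: crossing}, and let $\bar T:=\frac1k\sum_jT_j$.
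For every $f$ with mean zero,
\[
|\langle f,\bar Tf\rangle|\le\rho_\epsilon\|f\|^2,\qquad\rho_\epsilon:=k^{-1/2}+(\sqrt k+2)\epsilon.
\]
\end{lemma}

\begin{proof}
Assume $\|f\|=1$ and let $R_j:=F_j-M_j$, an orthogonal projection.
Fix $j$, and put $\alpha=M_jf$ and $\beta=R_jf$.
Then $\alpha\perp\beta$, and $|\langle\alpha,T_j\alpha\rangle|\le\epsilon$ by property 4.
Choose $\sigma\in\{-1,1\}$ with $\sigma\langle\beta,T_j\beta\rangle\ge0$.
Since $T_j$ is a contraction,
\[
\sigma\big\langle\alpha+\sigma\sqrt k\beta,\;T_j(\alpha+\sigma\sqrt k\beta)\big\rangle\le\|\alpha\|^2+k\|\beta\|^2.
\]
Expanding and dividing by $\sqrt k$,
\[
2\langle\alpha,T_j\beta\rangle+\sqrt k\,|\langle\beta,T_j\beta\rangle|\le k^{-1/2}\|\alpha\|^2+\sqrt k\,\|\beta\|^2+\epsilon.
\]
By property 3, $\langle f,T_jf\rangle=\langle\alpha+\beta,T_j(\alpha+\beta)\rangle$, which is therefore at most $k^{-1/2}\|\alpha\|^2+\sqrt k\|\beta\|^2+2\epsilon$.
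Averaging over $j$,
\[
\langle f,\bar Tf\rangle\le\frac1{\sqrt k}\Big(\max_j\|M_jf\|^2+\sum_{l=1}^k\|R_lf\|^2\Big)+2\epsilon.
\]
For each $j$, the $k+1$ projections $M_j,R_1,\dots,R_k$ have pairwise products of norm at most $\epsilon$, by \Cref{lem: crossing}.
The norm of a sum of projections $\Pi_i$ equals that of the block matrix $(\Pi_i\Pi_{i'})_{i,i'}$, which here is at most $1+k\epsilon$.
The bracket is thus at most $1+k\epsilon$.
This is the required upper bound, and the lower bound follows on replacing each $T_j$ by $-T_j$.
\end{proof}

\begin{proof}[Proof of \Cref{thm: exists}]
Let $\phi$ consist of the $k$ components just constructed, and let $\bar t:=\frac1k\sum_jt_j$.
Properties 1 and 2 and \eqref{eq: flat} give
\[
\Gamma(x,y)\ge e^{-\epsilon}\tilde p(x)\bar t(x,y).
\]
In particular, the acceptance probability is at least $e^{-2\epsilon}(1-\epsilon)$ from $p$-almost every state.
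The norm bound is trivial for $k=1$, so suppose that $k\ge2$ and that $\epsilon$ is small enough for $2\epsilon+\rho_\epsilon<1$.

Write $f=f_0+\theta$, where $\theta$ is constant and $f_0$ has mean zero under $\tilde p$.
By \Cref{lem: operator},
\[
\langle f,(I-P_\phi)f\rangle_p=\mathcal E(f_0)\ge e^{-\epsilon}\big[(1-\epsilon)\|f_0\|^2-\langle f_0,\bar Tf_0\rangle\big]\ge e^{-2\epsilon}(1-\epsilon-\rho_\epsilon)\Var_p(f).
\]
For the other end of the spectrum, $|\bar T1-1|\le\epsilon$ implies
\[
\langle f,\bar Tf\rangle=\theta^2\langle1,\bar T1\rangle+2\theta\langle\bar T1-1,f_0\rangle+\langle f_0,\bar Tf_0\rangle\ge-(\epsilon+\rho_\epsilon)\|f\|^2.
\]
Discarding the non-negative contribution of rejected moves, we obtain
\[
\langle f,(I+P_\phi)f\rangle_p\ge\frac12\iint(f(x)+f(y))^2\,\Gamma(x,y)\dd x\dd y\ge e^{-2\epsilon}(1-2\epsilon-\rho_\epsilon)\|f\|_{L^2(p)}^2.
\]
Since $P_\phi$ is self-adjoint, $\|P_\phi\|_0\le1-e^{-2\epsilon}(1-2\epsilon-\rho_\epsilon)$.
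This tends to $k^{-1/2}$ as $\epsilon\to0$, so the theorem follows by running the construction with a smaller $\epsilon$.
\end{proof}

\subsection{Proof of \Cref{thm: limit}}
\label{app: limit}

We begin with a quantitative form of \Cref{ex: one}.

\begin{lemma}[A conserved pair]
\label{lem: pair}
Let $\chi$ and $\chi'$ be measurable maps from $\R^d$ to a finite set with at least three elements, and suppose $p_*:=\min_ip(\chi=i)>0$.
Then every Metropolis--Hastings kernel satisfies
\[
\Gap(P)\le\frac3{p_*}\,\Gamma\{(x,y):\chi(y)\ne\chi'(x)\}.
\]
\end{lemma}

\begin{proof}
The sets $\{\chi=i\}\cup\{\chi'=i\}$ have total probability at most $2$, so one of them has probability in $[p_*,2/3]$.
Its indicator $f$ has variance at least $p_*/3$.
If $\chi(y)=\chi'(x)$ and $\chi(x)=\chi'(y)$, then $f(x)=f(y)$.
Symmetry of $\Gamma$ now gives $\mathcal E(f)\le\Gamma\{\chi(y)\ne\chi'(x)\}$.
\end{proof}

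\begin{proof}[Proof of \Cref{thm: limit}]
We may assume $K\ge2$.
Below, $o(1)$ refers to $L\to\infty$ and is uniform over proposals.
Let $\chi(x)$ be the index of the centre $Lz_i$ nearest to $x$, and let $B_i$ be the open ball of radius $\sqrt L$ about $Lz_i$.
Then $p_L(\chi=i)=1/K+o(1)$ and $p_L(\bigcup_iB_i)=1-o(1)$.
For large $L$ we have $\chi=i$ on $B_i$.

\smallskip\noindent\textit{Each component aims at one mode:}
A log-concave probability measure $Q$ satisfies $Q((1-t)B_i+tB_l)\ge Q(B_i)^{1-t}Q(B_l)^t$ for $t\in[0,1]$ \citep{prekopa1973}.
Among the balls $(1-t)B_i+tB_l$, at least $\sqrt L|z_i-z_l|/2$ are pairwise disjoint.
Hence at most one of $B_1,\dots,B_K$ has $Q$-measure above $\eta:=2/(\sqrt L\min_{i\ne l}|z_i-z_l|)$.
The list $\mathcal L(x):=\{i:q(B_i|x)>\eta\}$ therefore has at most $k$ elements, and
\[
\Gamma\{\chi(y)\notin\mathcal L(x)\}\le1-p_L\Big(\bigcup_iB_i\Big)+K\eta=o(1).
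\]
For $k=1$ and $K\ge3$, let $\chi'(x)$ be the element of $\mathcal L(x)$, or $1$ if the list is empty.
\Cref{lem: pair} gives the second assertion.

\smallskip\noindent\textit{Removing popular modes:}
There are at most $k\sqrt K$ indices $i$ for which $p_L\{x:i\in\mathcal L(x)\}>K^{-1/2}$.
Delete them from every list.
Call a pair $(x,y)$ \emph{good} if $\chi(y)\in\mathcal L(x)$ and $\chi(x)\in\mathcal L(y)$, and \emph{bad} otherwise.
The marginals of $\Gamma$ are at most $p_L$, so
\begin{equation}
\Gamma(\text{bad})\le2k/\sqrt K+o(1). \label{eq: bad}
\end{equation}

\smallskip\noindent\textit{The test functions:}
Let $\rho:=k^{-1/2}$.
Put $\beta(x):=\rho$ if $\chi(x)\notin\mathcal L(x)$, and $\beta(x):=\min\{\rho,1/2\}$ otherwise.
Define $h:\R^d\to\R^K$ by
\[
h_i(x):=\begin{cases}1&i=\chi(x),\\ \beta(x)&i\in\mathcal L(x)\setminus\{\chi(x)\},\\0&\text{otherwise.}\end{cases}
\]
We have $1\le|h(x)|^2\le2$, and we claim that $\rho|h(x)|^2\le2\beta(x)$.
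This is immediate if $\beta(x)=\rho$.
Otherwise $k\le3$, $\beta(x)=1/2$ and $\chi(x)\in\mathcal L(x)$, so that $|h(x)|^2\le1+(k-1)/4\le\sqrt k$, as claimed.

Every good pair satisfies $h(x)\cdot h(y)\ge\beta(x)+\beta(y)$.
If $\chi(x)\ne\chi(y)$, this follows from the two coordinates $\chi(x)$ and $\chi(y)$.
If $\chi(x)=\chi(y)$, the inner product is at least $1$, while $\beta(x),\beta(y)\le1/2$.
Combining this with the claim, for good pairs,
\[
|h(x)-h(y)|^2\le(1-\rho)\big(|h(x)|^2+|h(y)|^2\big).
\]
For bad pairs $h(x)\cdot h(y)\ge0$, so the same bound holds with $4\rho$ added on the right.
Let $V:=\int|h|^2\dd p_L\ge1$.
By \eqref{eq: bad},
\[
\sum_i\mathcal E(h_i)\le(1-\rho)V+4\sqrt{k/K}+o(1).
\]
Each $h_i$ has mean at most $2K^{-1/2}+o(1)$, and the means sum to at most $1+k\rho\le2\sqrt k$.
Hence
\[
\sum_i\Var_{p_L}(h_i)\ge V-4\sqrt{k/K}-o(1).
\]
Now $\Gap(P)\sum_i\Var_{p_L}(h_i)\le\sum_i\mathcal E(h_i)$ and $\Gap(P)\le2$, so
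\[
\Gap(P)\,V\le(1-\rho)V+12\sqrt{k/K}+o(1).
\]
Dividing by $V\ge1$ gives the result.
\end{proof}

\subsection{Proof of \Cref{cor: network}}
\label{app: network}

\begin{proof}
We may assume $\rho:=k^{-1/2}+\epsilon<1$.
Let $\phi$ be the diagonal policy of \Cref{thm: exists}, so that $\|\nu P_\phi^n-p\|_{\mathrm{TV}}\le\sqrt C\rho^n$ for $\nu\le Cp$.
ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets \citep{leshno1993}.
By Lusin's theorem, there are therefore network policies $\phi_r$ converging to $\phi$, $p$-almost everywhere.

The density of $m+A\xi$ depends continuously, in $L^1$, on $(m,A)$.
By dominated convergence, the joint densities $p(x)q(y|x)$ converge in $L^1$, and so do the flows.
Thus
\[
\epsilon_r:=\int\|P_{\phi_r}(x,\cdot)-P_\phi(x,\cdot)\|_{\mathrm{TV}}\,p(x)\dd x\to0.
\]
Since $\nu P_\phi^i\le Cp$ for every $i$, telescoping gives $\|\nu P_{\phi_r}^n-\nu P_\phi^n\|_{\mathrm{TV}}\le nC\epsilon_r$.
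Choose $n_0$ with $\sqrt C\rho^{n_0}\le\epsilon/2$, and then $r$ with $n_0C\epsilon_r\le\epsilon/2$.
The stated bound holds for $\phi_r$ when $n\le n_0$.
At $n=n_0$ the distance to $p$ is at most $\epsilon$, and it cannot increase afterwards.
\end{proof}

\subsection{Proof of \Cref{thm: three}}
\label{app: three}

\begin{proof}
Write $\|\cdot\|$ for $\|\cdot\|_{1,\Sigma}$.
The symbol $c$ denotes positive constants that do not depend on $L$.

\smallskip\noindent\textit{Upper bound:}
There is nothing to prove if $K\le2$.
Otherwise, fix three groups at mutual distance at least $\Delta$.
Let $\chi(y)$ be the group of the centre nearest to $y$ in the norm $\|\cdot\|$, and let $\chi':=\chi\circ\phi$.
Each group has probability bounded away from zero as $L\to\infty$.

Let $0<\epsilon<\Delta/2$, and suppose that $\|y-Lz_i\|\le\epsilon L$, so that $\chi(y)$ is the group of $z_i$.
If $\chi'(x)\ne\chi(y)$, then a centre from another group is at least as close to $\phi(x)$ as $Lz_i$ is.
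Hence $\|\phi(x)-Lz_i\|\ge L\Delta/2$, and $\|y-\phi(x)\|\ge(\Delta/2-\epsilon)L$.
Under the proposal, $\|y-\phi(x)\|$ has a $\mathrm{Gamma}(d,1)$ distribution.
For large $L$ it follows that, uniformly in $\phi$,
\[
\Gamma\{\chi(y)\ne\chi'(x)\}\le e^{-(\Delta/2-\epsilon)L+O(\log L)}+e^{-c\epsilon^2L^2},
\]
where the last term bounds the $p_L$-probability that $y$ is not within $\epsilon L$ of a centre.
Apply \Cref{lem: pair}, and recall that $\epsilon$ was arbitrary.

\smallskip\noindent\textit{Lower bound:}
Call $l$ and $l'$ \emph{adjacent} if $\|z_l-z_{l'}\|\le\Delta$, including the case $l=l'$.
By the definition of $\Delta$, this graph has at most two connected components, $I_1$ and $I_2$.
Take $I_1=I_2$ if it is connected.
Call $i$ and $l$ \emph{partners} if $(i,l)$ or $(l,i)$ belongs to $I_1\times I_2$.
Let $\mathcal A_i$ be the set of midpoints $(z_l+z_{l'})/2$, over adjacent $l,l'$ that are both partners of $i$.

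Split the Euclidean unit ball about $Lz_i$ into sets $B_{i,m}$, $m\in\mathcal A_i$, of equal volume, and put $\phi=Lm$ on $B_{i,m}$.
On the remainder $O_i$ of the Euclidean Voronoi cell of $Lz_i$, put $\phi=Lz_{l(i)}$ for a fixed partner $l(i)$.
For large $L$, these finitely many sets partition $\R^d$, and each has probability at least $c$.

\emph{Link} $B_{i,m}$ with $B_{l,z_i}$ whenever $l$ is a partner of $i$ and $\|m-z_l\|\le\Delta/2$.
Also link $O_i$ with $B_{l(i),z_i}$.
In either case, let $x$ lie in the first set and $y$ in the second.
Then
\[
q(y|x)\ge c\,e^{-L\Delta/2},\qquad q(x|y)=c\,e^{-\|x-Lz_i\|}\ge c\,e^{-|x-Lz_i|^2/2}\ge c\,p_L(x).
\]
Since $p_L\le1$, we have $\Gamma(x,y)\ge c\,e^{-L\Delta/2}p_L(x)p_L(y)$ on linked sets.
Consequently, if $X$ and $Y$ are drawn independently from $p_L$ conditioned on two linked sets,
\begin{equation}
\mathbb E(f(X)-f(Y))^2\le c^{-1}e^{L\Delta/2}\,\mathcal E(f). \label{eq: link}
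\end{equation}

The graph of links is connected.
Indeed, $B_{i,z_l}$ is linked with $B_{l,z_i}$.
For adjacent $l,l'$, both $B_{l,z_i}$ and $B_{l',z_i}$ are linked with $B_{i,(z_l+z_{l'})/2}$.
So all sets of the form $B_{l,z_i}$ are connected, and every other set is linked with one of them.
Any two sets, equal or not, are thus joined by a path of positive and bounded length.
Inserting independent points along the path extends \eqref{eq: link} to all pairs of sets, with a different constant.
Summing over pairs gives $\Var_{p_L}(f)\le c^{-1}e^{L\Delta/2}\mathcal E(f)$.
\end{proof}

\subsection{Proof of \Cref{prop: scale}}
\label{app: scale}

\begin{proof}
Let $B_r$ denote the centred ball of radius $r$, and put $B:=B_{\sqrt s}$.
As $s\to0$ we have $p(B)\to1/2$ and, eventually, $p\le1$ outside $B$.
Let $v$ be the common value of $|\det A_j(x)|$, so that $q\le\|g\|_\infty/v$.

Fix $R>0$.
The set $E_x:=\bigcup_j(m_j(x)+A_j(x)B_R)$ has volume at most $kv\vol(B_R)$, and the proposal from $x$ misses it with probability at most $\mathbb P(|\xi|>R)$.
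Bound $\Gamma(x,y)$ by $p(x)q(y|x)$ when $y\notin E_x$, and by $p(y)q(x|y)$ when $y\in E_x$.
This gives
\[
\mathcal E(1_B)=\Gamma(B\times B^{\mathrm c})\le\mathbb P(|\xi|>R)+k\|g\|_\infty\vol(B_R)\vol(B).
\]
The right side does not depend on the policy, and $\Var_p(1_B)\to1/4$.
Let $s\to0$ and then $R\to\infty$.
\end{proof}

\end{document}
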